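# A Sharp Noise Threshold for Exact Learning Augmented Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugahara and Ueno (2021) proposed learning an augmented naive Bayes classifier (ANB) by exactly maximizing the marginal likelihood (ML), and justified the method asymptotically. This paper determines when the method works with polynomially many samples. Consider Bayesian networks with $n$ features in which every variable has at most $k\ge2$ parents and ignores them with probability at least $\delta$. If $k(1-\delta)\le1$, then $O(n^3)$ samples always bring the exactly learned ANB arbitrarily close to the Bayes error. If $k(1-\delta)>1$, its excess error can stay above a constant up to sample size $2^{\Omega(\sqrt{n/\log n})}$. For $\delta=0$, it can misclassify 99% of instances up to sample size $2^{\Omega(\sqrt n)}$, on a binary problem that naive Bayes solves with 99% accuracy. Polynomially many samples suffice on all these networks if either the ANB constraint is removed or ML is replaced by the conditional log likelihood. The results concern the BDeu score itself, with posterior mean parameters and no limit on the number of parents.

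## 1. Introduction

A Bayesian network (BN) learned by marginal likelihood (ML) need not classify well. Friedman et al. (1997) attributed this to the part of the likelihood that models only the features. They considered two remedies. One is to maximize the conditional log likelihood (CLL) of the class. The other is the augmented naive Bayes classifier (ANB), in which the class is a root and a parent of every feature. Grossman and Domingos (2004) reported that CLL selects better classifiers than ML.

Sugahara and Ueno (2021) suggested that this difference might come from approximate search. In their experiments, an exactly learned general BN (GBN) was accurate for large data, and the ANB constraint improved it for small data. They proved that the exactly learned ANB is asymptotically classification-equivalent to the true structure, provided that the distribution is faithful and every feature is adjacent to the class. Sugahara et al. (2026) gave further asymptotic guarantees for structures in which the class is a root.

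These guarantees do not say how many samples are needed. Known finite-sample bounds, such as those of Friedman and Yakhini (1996) and Dasgupta (1997), concern estimation of the joint distribution. Greiner et al. (1997) gave examples in which likelihood fitting of a given structure answers queries poorly. It is also known that reversing edges can make an exact representation denser (see Webb et al., 2018). None of these results determines what happens to a classifier that may choose any ordering of the features and needs only an approximation.

This study shows that the answer depends on the noise in the true network. Suppose that each variable has at most $k$ parents and ignores them with probability at least $\delta$. Exact learning ANB has polynomial sample complexity on this family **if and only if $k(1-\delta)\le1$** (Theorem 3). For $\delta=0$, it can learn almost the opposite of the Bayes classifier (Theorem 2). Exact learning of a GBN by ML, and of an ANB by CLL, needs only polynomially many samples for every $\delta$ (Theorem 1). Thus, among ANBs, CLL has a worst-case advantage over ML that exact search does not remove. The failure persists under faithfulness and when every feature lies in the Markov blanket of the class.

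The proofs build on several earlier ideas. The hard networks use equations on a graph in the manner of Tseitin (1968), with a twist taken from gain graphs (Zaslavsky, 1989). Percolation bounds on information flow appear in Evans and Schulman (1999), Polyanskiy and Wu (2017), and Makur and Singh (2023). Protecting a computation by bundles of wires is due to von Neumann (1956).

## 2. Background

This section fixes the notation and defines the learning methods.

### 2.1 Bayesian Network

Let $X_0,\dots,X_n$ be variables, where $X_i$ has $r_i$ states and $2\le r_i\le r$. A *family* $(i,S)$ consists of a variable and a parent set. Its $q$ parent configurations $j$ are called *cells*, and the conditional distribution assigned to a cell is called a *row*. A BN consists of a directed acyclic structure $G$ and rows for its families $(i,\mathrm{Pa}_i)$. We identify a BN with its joint distribution.

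The data are $N$ independent instances from $P$. For a family, $N_{jx}$ counts the instances with $X_S=j$ and $X_i=x$, and $N_j=\sum_xN_{jx}$. Fix an equivalent sample size $N'>0$ and put $a=N'/(r_iq)$. The expected a posteriori (EAP) rows and the normalized BDeu cost are

$$
\hat\theta_j(x)=\frac{a+N_{jx}}{r_ia+N_j},\qquad
\mathrm{cost}(i,S)=-\frac1N\log\prod_j\frac{\Gamma(r_ia)}{\Gamma(r_ia+N_j)}\prod_x\frac{\Gamma(a+N_{jx})}{\Gamma(a)} .
$$

Maximizing BDeu means minimizing $\sum_i\mathrm{cost}(i,\mathrm{Pa}_i)$.

Logarithms are natural. We write

$$
H_P(G)=\sum_iH_P(X_i\mid X_{\mathrm{Pa}_i}),\qquad \Delta(G)=H_P(G)-H(P).
$$

Thus $\Delta(G)$ is the Kullback–Leibler divergence from $P$ to the BN with structure $G$ whose rows are the conditionals of $P$.

Let $\mathrm{TV}$ denote total variation distance and let $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. We use the standard facts that $h$ is a metric, $h^2$ is convex, $h^2\le\min(\mathrm{KL},2\,\mathrm{TV})$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The constants $c,C>0$ may change from line to line. They may depend on $N'$ and on other fixed parameters, but never on $n$ or $N$.

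**Definition 1.** The *leak*, or Doeblin coefficient, of a variable with rows $\theta_j$ is $\sum_x\min_j\theta_j(x)$. Let $\mathcal N(n,k,r,\delta)$ be the set of BNs on $X_0,\dots,X_n$ in which every variable has at most $k$ parents, at most $r$ states, and leak at least $\delta$.

A leak of at least $\delta$ means that $\theta_j=\delta\nu+(1-\delta)\theta'_j$ for a distribution $\nu$ that does not depend on $j$. In other words, the variable ignores its parents with probability $\delta$. A root has leak $1$.

### 2.2 Bayesian Network Classifiers

The variable $X_0$ is the class, and the others are features. A BN $B$ predicts a class that maximizes $B(x_0,\mathbf x)$. Its *excess error* is its misclassification probability under $P$ minus the Bayes error. Comparing the two predictions at each $\mathbf x$ gives

$$
\text{excess error of }B\le2\,\mathrm{TV}(B,P).\tag{1}
$$

An ANB is a structure in which $X_0$ is a parent of every feature. We compare three exact methods, with arbitrary tie-breaking.

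- *GBN-BDeu* maximizes BDeu over all structures and uses EAP rows.
- *ANB-BDeu* maximizes BDeu over all ANBs and uses EAP rows. This is the method of Sugahara and Ueno (2021).
- *ANB-CLL* maximizes $\sum_t\log B(x_0^t\mid\mathbf x^t)$ over all ANBs with at most $k$ parents per variable and all rows with entries at least $N^{-2}$.

## 3. Classification Accuracies of Exact Learning with Finite Samples

This section develops a bound that will be used for both the positive and the negative results.

### 3.1 An Oracle Inequality for BDeu

BDeu behaves irregularly for large parent sets (Suzuki, 2017), so we cannot replace it by its usual asymptotic expansion. We compare it instead with rows that may be uniform on very rare cells.

**Definition 2.** Let $P_0$ be a distribution with $P\ge(1-\rho)P_0$. For each family, choose a set of *masked* cells that includes all cells with $P_0(j)=0$ and only cells with $P_0(j)\le N^{-3}$. The *reference row* $R_j$ is uniform if $j$ is masked, and is $P_0(X_i=\cdot\mid j)$ otherwise. Let $R_G$ be the BN with structure $G$ and these rows, and let $\tilde H(G)=E_{P_0}[-\log R_G]$.

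Throughout, $N\ge\max(n,2)$. Put

$$
\eta=\sqrt{(n+\log N)/N}+\rho\log(e/\rho),
$$

where the last term is $0$ for $\rho=0$.

**Lemma 1.** With probability at least $1-1/N$, every family satisfies

$$
\mathrm{cost}(i,S)\le H_{P_0}(X_i\mid X_S)+C\eta+Cq\log(qN)/N,\tag{2}
$$

$$
\mathrm{cost}(i,S)\ge E_{P_0}[-\log R_{X_S}(X_i)]+\tfrac18\sum_jP_0(j)\,h^2(\hat\theta_j,R_j)-C\eta .\tag{3}
$$

Here $C$ depends only on $r$ and $N'$.

The proof is in Appendix A. The error term in (3) does not depend on the size of the parent set.

The next lemma is a version of the Hellinger process bound of Kabanov et al. (1986).

**Lemma 2.** Let $R$ and $B$ be BNs with the same structure. At a joint configuration, let $\Lambda_i$ be the squared Hellinger distance between their rows for $X_i$, and let $\Lambda=\sum_i\Lambda_i$. For $0\le t\le1$,

$$
\mathrm{TV}(R,B)\le R(\Lambda>t)+11\sqrt t .
$$

*Proof.* Generate the variables from $R$ in topological order, so that $\Lambda_i$ is known before $X_i$ is drawn. Let $I_i$ indicate that the sum of the $\Lambda$'s up to and including $\Lambda_i$ is at most $t$. Put $\xi_i=I_i(\sqrt{B_i/R_i}-1)$, where $B_i$ and $R_i$ are the two conditional probabilities of the drawn value.

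Given the past, $\xi_i$ has mean $-I_i\Lambda_i/2$ and second moment at most $I_i\Lambda_i$. Hence $E\sum\xi_i^2\le t$ and $E|\sum\xi_i|\le\sqrt t+t/2$. Moreover,

$$
\Big(1-\prod(1+\xi_i)\Big)_+\le\Big|\sum\xi_i\Big|+4\sum\xi_i^2 .
$$

This is trivial if $\sum\xi_i^2\ge1/4$. Otherwise it follows from $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$.

On $\{\Lambda\le t\}$, the product equals $\sqrt{B/R}$. Since $\mathrm{TV}(R,B)=E_R(1-B/R)_+$ and $(1-v^2)_+\le2(1-v)_+$, we obtain $\mathrm{TV}(R,B)\le R(\Lambda>t)+2\sqrt t+9t$. ∎

**Lemma 3.** Let $\hat B$ be the EAP network of a structure that maximizes BDeu over a set $\mathcal G$. Suppose that a distribution $Q\le\mu P_0$ and a number $H_0$ satisfy, for every $G\in\mathcal G$,

$$
\tilde H(G)\ge H_0,\qquad \mathrm{TV}(R_G,Q)\le3\mu\sqrt{\tilde H(G)-H_0}.\tag{4}
$$

Let $G_0\in\mathcal G$ have at most $q$ cells per family, and put $\kappa=Cn(\eta+q\log(qN)/N)$. Then, with probability at least $1-1/N$,

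$$
\mathrm{TV}(\hat B,Q)\le25\mu\,\big(H_{P_0}(G_0)-H_0+\kappa\big)^{1/4}.
$$

*Proof.* Let $\hat G$ be the selected structure, and let $\Lambda$ compare $R_{\hat G}$ with $\hat B$. Summing (3) over $\hat G$ and (2) over $G_0$ gives

$$
\tilde H(\hat G)-H_0+\tfrac18E_{P_0}\Lambda\le t:=H_{P_0}(G_0)-H_0+\kappa .
$$

Since $\mu\ge1$, we may assume $t\le1$. By (4), $\mathrm{TV}(R_{\hat G},Q)\le3\mu\sqrt t$. By Markov's inequality, $Q(\Lambda>\sqrt t)\le8\mu\sqrt t$. Therefore $R_{\hat G}(\Lambda>\sqrt t)\le11\mu\sqrt t$. Lemma 2 gives $\mathrm{TV}(R_{\hat G},\hat B)\le11\mu\sqrt t+11t^{1/4}$, and the triangle inequality finishes the proof. ∎

The quantity $\kappa$ is below any prescribed constant when $N\ge Cn^3q^2$ with $C$ large and $n\rho\log(e/\rho)$ is small enough.

In particular, take $Q=P_0=P$ and mask only the null cells. Pinsker's inequality gives (4) with $\mu=1$ and $H_0=H(P)$. By (1),

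$$
\text{excess error of }\hat B\le50\,(\Delta(G_0)+\kappa)^{1/4}.\tag{5}
$$

### 3.2 Sufficient Sample Sizes

The *ancestral treewidth* $\mathrm{tw}$ of a BN is the treewidth of the moral graph of the subnetwork formed by the class and its ancestors.

**Theorem 1.** Fix $k\ge1$, $r$ and $\varepsilon>0$. There is a constant $C$ such that, for every $P\in\mathcal N(n,k,r,0)$, each of the following methods has excess error at most $\varepsilon$ with probability at least $1-1/N$:

1. GBN-BDeu, if $N\ge Cn^3$;
2. ANB-BDeu, if $N\ge Cn^3r^{2\,\mathrm{tw}}$;
3. ANB-CLL, if $N\ge Cn^4$.

*Proof.* For part 1, apply (5) to the true structure.

For part 2, triangulate the ancestral moral graph with cliques of size at most $\mathrm{tw}+1$. A chordal graph has a perfect numbering starting at any chosen vertex. A distribution that factorizes over its cliques also factorizes along that numbering (Lauritzen, 1996). Start at the class, append the non-ancestors with their true parents, and add the missing class edges. The result is an ANB with $\Delta=0$ and at most $\max(\mathrm{tw},k)+1$ parents per variable. Apply (5).

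For part 3, mix every true row with the uniform row, with weight $1/N$. The resulting distribution is at least $(1-1/N)^{n+1}P$. Its class posterior therefore has expected divergence at most $Cn/N$ from the true posterior.

Next, make every feature that is not a child of the class a uniform root. This does not change the posterior. Refactorize the joint distribution of the class and its parents with the class first, as in Mihaljević et al. (2018), and add the missing class edges. The result is an ANB with at most $k$ parents per variable and entries at least $r^{-k-1}/N\ge N^{-2}$. It is thus a candidate for ANB-CLL.

The conditional log losses of all candidates lie in $[0,2(n+1)\log N]$. Rounding the log parameters to multiples of $1/N$ gives a uniform $Cn/N$-cover of these losses with at most $e^{Cn\log N}$ elements. By Hoeffding's inequality, with probability at least $1-1/N$, all empirical mean losses are within $C(n^3\log^3N/N)^{1/2}$ of their expectations. Hence the selected posterior has arbitrarily small expected divergence when $N\ge Cn^4$. Pinsker's inequality gives the claim. ∎

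If every feature is adjacent to the class, then $\mathrm{tw}\le k$. Part 2 therefore gives a polynomial guarantee in the setting of Sugahara and Ueno (2021). The next section shows that the exponential dependence on $\mathrm{tw}$ cannot be removed.

## 4. Failure of Exact Learning ANB

We construct networks in which a long computation produces one informative feature. A structure rooted at the class can use the class to predict that feature. Because of a twist in the computation, doing so saves nothing elsewhere.

### 4.1 A Twisted Linear System

For $g\ge2$, define a graph $(V,E)$ with vertices $(a,b)$, where $1\le a\le g$ and $1\le b\le2g$. Its edges are:

- $(a,b)(a,b+1)$ for $b<2g$;
- the *seam edges* $(a,2g)(a,1)$;
- $(a,b)(a+1,b)$ for $a<g$ and $a+b$ even.

The vertices with a fixed $a$ form a cycle, called a *ring*. The vertices with $b\in\{2s-1,2s\}$ induce a connected subgraph, called a *strip*, which meets every ring and has no seam edge. There are $g$ disjoint rings and $g$ disjoint strips. All degrees are at most three, every edge lies on a cycle, and the vertex $o=(1,2)$ has degree two.

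Let $\omega\in\mathbb F_4\setminus\{0,1\}$. Let $A$ be the vertex–edge incidence matrix over $\mathbb F_4$, except that the entry of each seam edge at $(a,1)$ is $\omega$. Define

$$
\mathcal L=\{L\in\mathbb F_4^E:(AL)_v=0\text{ for all }v\ne o\},\qquad \ell=(AL)_o .
$$

Fix a spanning tree rooted at $o$. The $m=|E|-|V|+1\le g^2$ edges outside the tree are *free*. Working from the leaves, the equation at $v\ne o$ expresses the tree edge from $v$ toward $o$ as a linear combination of at most two other edges, its *operands*. Finally, $\ell$ is the sum of two operands. Thus the free edges are coordinates on $\mathcal L$, and we regard each $L_e$ and $\ell$ as linear forms on $\mathcal L$.

**Lemma 4.** The form $\ell$ is nonzero. Suppose that $e\notin E'\subseteq E$, that $|E'|\le g-2$, and that $L_e$ lies in the span of $\ell$ and $\{L_f:f\in E'\}$. Then every cycle through $e$ contains an edge of $E'$.

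*Proof.* Let $y\in\mathbb F_4^V$. If $yA$ vanishes on the edges of a ring, then $y$ is constant on that ring, and the seam edge gives $y=\omega y$. Hence $y=0$ on the ring. In particular, the rows of $A$ are independent, so $\ell\ne0$.

The assumed relation gives a vector $u$ that annihilates $\ker A$, is supported in $E'\cup\{e\}$, and has $u_e\ne0$. Write $u=yA$. Its support has fewer than $g$ edges, so it misses some ring and some strip. The vector $y$ vanishes on that ring and is constant on that strip. It therefore vanishes on the strip.

Let $y'=\omega y$ at the vertices whose second coordinate is smaller than those of the strip, and let $y'=y$ elsewhere. For every edge $f=vv'$, including the seam edges, $u_f\ne0$ holds exactly when $y'_v\ne y'_{v'}$. A function on the vertices cannot change value exactly once around a cycle. Hence every cycle through $e$ contains another edge of the support of $u$. ∎

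### 4.2 Finite-Sample Properties of the Learned Classifier

Fix a nonzero $\mathbb F_2$-linear map $\varphi:\mathbb F_4\to\mathbb F_2$.

**Definition 3.** A distribution $P_0$ is *wired* if it has the following form, with $L$ uniform on $\mathcal L$.

- Each feature is a *control* or a *wire*. A wire is labelled by one of the forms $L_e$ or $\ell$. It is either *on*, and equal to its form, or *off*, and equal to $\bot$. Each free edge has a wire with no off state.
- The *status* $W_i$ is on or off for a wire, and is the value of the variable for a control. The vector $W$ of statuses is independent of $L$.
- There is a distinguished wire $X_*$ with label $\ell$, and a distinguished binary control $U$. The class is $X_0=\varphi(\ell)+Z$, where
$$P_0(Z=0\mid L,W)=\tfrac12(1+\beta(W)).$$
Here $\beta(W)=\beta_U$ if $X_*$ is on and $\beta(W)=0$ otherwise, for constants $\beta_0,\beta_1\in(0,1)$.

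The class is then uniform and depends on the features only through $X_*$ and $U$. The pair $(W,Z)$ is independent of $L$, and $\varphi(\ell)$ is a Bayes classifier. Distinct triples $(L,z,w)$ give distinct joint configurations, so we use these triples as coordinates.

Let $\zeta$ be the probability that some edge has no wire that is on. Put

$$
\bar\beta=E\beta(W),\qquad \mu=\frac1{1-\bar\beta},\qquad H_\star=\log2+m\log4+H(W\mid Z),
$$

$$
Q(L,z,w)=\tfrac12\,4^{-m}P_0(w\mid z).
$$

Then $Q\le\mu P_0$. The distribution $Q$ keeps the dependence between $W$ and $Z$, but makes the class independent of $\ell$. We show that every structure rooted at the class whose cost is near $H_\star$ represents approximately $Q$.

The *rank* of a cell is the rank of the forms of the parent wires that are on in it. A cell of rank at least $g-1$ has probability at most $4^{-(g-1)}$. For $N\le4^{(g-1)/3}$, we may therefore mask exactly these cells and the null cells.

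**Lemma 5.** With this masking, (4) holds with $H_0=H_\star-m\zeta\log4$ for every structure $G$ in which the class is a root.

*Proof.* Factor the reference row of each feature into a probability $s_i$ for its status and a conditional probability $v_i$ for its value. For controls and for wires that are off, $v_i=1$. Then

$$
R_G=\tfrac12\,s(w\mid L,z)\prod_iv_i,\qquad s(w\mid L,z)=\prod_is_i .
$$

For fixed $(L,z)$, the function $s(\cdot\mid L,z)$ is a distribution, because it generates the statuses in a topological order of $G$. Consequently,

$$
E_{P_0}[-\log s]=H(W\mid Z)+K,\qquad K=E_{P_0}\mathrm{KL}\big(P_0(W\mid Z)\,\|\,s(\cdot\mid L,Z)\big)\ge0 .
$$

Assign a type to each wire that is on. The type depends only on the statuses in its family.

- **Type 0:** the cell has rank at most $g-2$, and the wire's form is spanned by the forms of the parents that are on. Then $v_i=1$.
- **Type 1:** the cell has rank at most $g-2$, and the form is not spanned by those parents but is spanned by them and $\ell$. Given the statuses and the feature parents, the value is uniform. The class supplies at most one bit. Hence the mean of $-\log v_i$, given these statuses, is at least $\log2$.
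- **Type 2:** all other cases. Either the cell is masked, or the value is uniform even given the parents, $W$, $Z$ and $\ell$. Then $v_i=1/4$.

Let $T_1$ and $T_2$ count the wires of types 1 and 2.

Suppose that every edge has a wire that is on. Order the edges by the first such wire in the topological order. If the first such wire of $e$ has type 0 or 1, then $L_e$ is spanned by $\ell$ and at most $g-2$ earlier edges. By Lemma 4, $e$ is not the earliest edge of any cycle. These edges therefore form a forest, and so

$$
T_2\ge|E|-(|V|-1)=m .
$$

Thus $P_0(T_2<m)\le\zeta$, and $ET_2\ge m-m\zeta+P_0(T_2>m)$. Let $\mathcal E=\{T_1>0\text{ or }T_2>m\}$. Adding the contributions gives

$$
\tilde H(G)-H_0\ge K+P_0(\mathcal E)\log2 .\tag{6}
$$

On the support of $P_0$ outside $\mathcal E$, we have $R_G\ge\frac12 4^{-m}s(w\mid L,z)$. Using $Q\le\mu P_0$ and Pinsker's inequality,

$$
\mathrm{TV}(Q,R_G)=\sum(Q-R_G)_+\le\mu P_0(\mathcal E)+\mu\sqrt{K/2}.
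$$

By (6), this is at most $3\mu(\tilde H(G)-H_0)^{1/2}$ when $\tilde H(G)-H_0\le1$. In the other case the bound is trivial. ∎

**Lemma 6.** Let $P_0$ be wired with $\beta_0<\bar\beta$. Let $P\ge(1-\rho)P_0$ and $n\le N\le4^{(g-1)/3}$. Suppose that an ANB $G_0$ has at most $q$ cells per family and satisfies $H_{P_0}(G_0)\le H_\star+\gamma$. Then, with probability at least $1-1/N$, the excess error of ANB-BDeu under $P$ is at least

$$
\beta_0\left(P_0(X_*\text{ on},\,U=0)-\frac{50\mu\,(\gamma+2m\zeta+\kappa)^{1/4}}{\bar\beta-\beta_0}\right)-2\rho .
$$

*Proof.* Lemmas 3 and 5 give $\mathrm{TV}(\hat B,Q)\le25\mu(\gamma+2m\zeta+\kappa)^{1/4}$. At a feature vector $\mathbf x$ in the support with $X_*$ on and $U=0$,

$$
Q(\mathbf x,Z=1)-Q(\mathbf x,Z=0)
=\frac{P_0(\mathbf x)}2\left(\frac{1-\beta_0}{1-\bar\beta}-\frac{1+\beta_0}{1+\bar\beta}\right)
\ge(\bar\beta-\beta_0)P_0(\mathbf x).
$$

So $Q$ prefers the wrong class there. The vectors of this kind at which $\hat B$ predicts $\varphi(\ell)$ have total $P_0$-probability at most $2\,\mathrm{TV}(\hat B,Q)/(\bar\beta-\beta_0)$. At each remaining vector of this kind, the conditional excess error is $\beta_0$. Passing from $P_0$ to $P$ changes the excess error by at most $2\rho$. ∎

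The proof applies to every search space that contains $G_0$ and keeps the class as a root. Making the class edges optional therefore does not help.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. For all large $n$, there is a network $P_0\in\mathcal N(n,2,4,0)$ with ancestral treewidth $O(\sqrt n)$, whose class is binary and has two parents and no children, such that the following holds whenever

$$
Cn^3\le N\le2^{c\sqrt n}.
$$

1. For every $P\ge(1-n^{-2})P_0$, ANB-BDeu has excess error at least $1-\varepsilon$ with probability at least $1-1/N$.
2. For $P=P_0$, naive Bayes with EAP rows has excess error zero with probability at least $1-1/N$.

*Proof.* Let $g=\lfloor\sqrt{n/6}\rfloor$. Use one wire for each edge and one wire $X_*$ for $\ell$, none with an off state. The free edges are uniform roots, and every other wire is computed from its operands. Let $\tau=\varepsilon/8$, let $U$ be a root, and set

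$$
P_0(U=1)=\tau,\qquad\beta_0=1-2\tau,\qquad\beta_1=1-\tau .
$$

These features number at most $n/2$. The remaining features are *dummies*, that is, binary controls equal to $0$.

To bound the treewidth, let the $b$-th bag contain $X_0$, $X_*$, $U$, all seam edges, and all edges at the vertices $(\cdot,b)$. These bags form a path decomposition of the ancestral moral graph of width $O(g)$.

Let $G_0$ give every wire its true parents and the class, give $U$ the parents $X_*$ and $X_0$, and give each dummy the parent $X_0$. Then

$$
H_{P_0}(G_0)\le\log2+m\log4+H(U\mid Z)=H_\star .
$$

Apply Lemma 6 with $\gamma=\zeta=0$, $q=32$, $\rho=n^{-2}$ and $\bar\beta-\beta_0=\tau^2$. For large $C$ and $n$, the excess error is at least $(1-2\tau)^2-2n^{-2}\ge1-\varepsilon$.

For part 2, Lemma 4 with $E'=\emptyset$ shows that no $L_e$ is a multiple of $\ell$. Hence every feature except $X_*$ is marginally independent of the class. By Hoeffding's inequality, all naive Bayes parameters are within $C\sqrt{\log N/N}$ of their population values with probability at least $1-1/N$. The nonzero population values are bounded below by a constant. On the support of $P_0$, the learned log odds are therefore within $Cn\sqrt{\log N/N}$ of those of $P_0(X_0\mid X_*)$. The latter favor $\varphi(\ell)$ by a constant margin. ∎

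In this example, $X_*$ almost determines the class, and $U$ slightly changes its reliability. The learned ANB loses the first effect and keeps the second. The common value $U=0$ is weak evidence that the class disagrees with $\varphi(X_*)$, so the classifier predicts disagreement.

## 5. A Sharp Noise Threshold

The construction above uses deterministic computation. This section determines exactly how much noise prevents the failure. Put

$$
\lambda=1-\delta,\qquad F(p)=\lambda\big(1-(1-p)^k\big).
$$

For $k\ge2$ and $\lambda>0$, the map $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=k\lambda$. If $k\lambda\le1$, its iterates $F^t(1)$ tend to $0$. If $k\lambda>1$, then $F^t(p)$ tends to the same fixed point $\pi>0$ for every $p\in(0,1]$.

### 5.1 At or Above the Critical Noise

**Lemma 7.** Fix $k\ge2$, $r$, $\delta$ and $\gamma>0$, with $k(1-\delta)\le1$. There is a constant $K$, independent of $n$, such that every $P\in\mathcal N(n,k,r,\delta)$ has an ANB $G_0$ with at most $K$ parents per variable and $\Delta(G_0)\le\gamma$.

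*Proof.* Generate each variable from its parents and an independent seed. With probability $\delta$, the seed declares the variable *closed* and determines its value alone. Otherwise the variable is *open*.

The probability that a directed path of $a+1$ open variables ends at a given variable is at most $p_a=F^{a+1}(1)$. This follows by induction on $a$. Indeed, the events that no open path of $a$ variables ends at the respective parents are decreasing events in independent bits, so they are positively correlated (Harris, 1960). By assumption, $p_a\to0$.

Number the features in a true topological order. Let $\mathrm{An}_a$ be the set of ancestors of the class within directed distance $a$, so that $|\mathrm{An}_a|\le k^{a+1}$. For $a<b$, give $X_i$ the parents $X_0$ and $S_i$, where

$$
S_i=\begin{cases}\mathrm{An}_b\cap\{1,\dots,i-1\},&i\in\mathrm{An}_a,\\ \mathrm{Pa}_i\setminus\{0\},&i\notin\mathrm{An}_a.\end{cases}
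$$

Each $S_i$ contains the true feature parents of $X_i$. Features that follow the class in the true order contribute nothing to $\Delta(G_0)$. Each feature that precedes it contributes

$$
H(X_i\mid X_{S_i},X_0)-H(X_i\mid X_{<i},X_0)
=I(X_i;X_0\mid X_{<i})-I(X_i;X_0\mid X_{S_i}),\tag{7}
$$

where $X_{<i}=(X_1,\dots,X_{i-1})$. We bound these contributions in two cases.

**Case I: $i\notin\mathrm{An}_a$.** Let $\Xi$ consist of the seeds of the class and of $\mathrm{An}_a$. These seeds determine whether an open path of $a+1$ variables ends at the class. If there is no such path, they determine the class. Hence $H(X_0\mid\Xi)\le p_a\log r$. Also, $I(X_i;\Xi\mid X_{<i})=0$ in this case. By the chain rule, these contributions sum to at most

$$
\sum_iI(X_i;X_0\mid X_{<i},\Xi)\le H(X_0\mid\Xi)\le p_a\log r .
$$

**Case II: $i\in\mathrm{An}_a$.** Since $H(X_0\mid X_{<i})\le H(X_0\mid X_{S_i})$, the quantity (7) is at most $I(X_0;X_{\le i}\mid X_{S_i},X_i)$. Let $\Xi_i$ consist of the seeds of the class and of the members of $\mathrm{An}_b$ after $i$. These seeds are independent of $X_{\le i}$, so

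$$
I(X_0;X_{\le i}\mid X_{S_i},X_i)\le H(X_0\mid X_{S_i},X_i,\Xi_i).
$$

Evaluate the class recursively, stopping at closed variables and at features numbered at most $i$. This uses only $X_{S_i}$, $X_i$ and $\Xi_i$, unless an open path of $b+1$ variables, all after $X_i$, ends at the class. That event is determined by $\Xi_i$ and has probability at most $p_b$. The contribution is therefore at most $p_b\log r$.

Altogether, $\Delta(G_0)\le(p_a+k^{a+1}p_b)\log r$. Choose $a$ and then $b$ large, and take $K=k^{b+1}+1$. ∎

### 5.2 Below the Critical Noise

**Lemma 8.** Fix $k\ge2$, $\delta$ and $\gamma>0$, with $k(1-\delta)>1$. For all large $n$, there is a wired $P_0\in\mathcal N(n,k,5,\delta)$ with $g\ge c\sqrt{n/\log n}$ and

$$
\zeta\le g^{-3},\qquad\beta_0=\frac{\lambda\pi}{16},\qquad2\beta_0\le\bar\beta\le\frac12,\qquad P_0(X_*\text{ on},\,U=0)\ge\frac\pi4 .
$$

Moreover, some ANB $G_0$, with a number of parents per variable bounded independently of $n$, satisfies $H_{P_0}(G_0)\le H_\star+\gamma$.

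*Proof.* We use two kinds of gates. Each outputs $\bot$ with probability $\delta$, independently of everything else. Otherwise, a *relay* copies the first of its $k$ inputs that is not $\bot$, and outputs $\bot$ if there is none. An *arithmetic gate* outputs a prescribed linear combination of its one or two inputs if none is $\bot$, and outputs $\bot$ otherwise.

Both gates have leak at least $\delta$, and their statuses do not depend on $L$. A complete $k$-ary relay tree of height $t$, whose inputs are independently on with probability $p$, has its output on with probability $F^t(p)$.

*The bundles.* Choose $t_0$ with $F^{t_0}(\lambda\pi^2/4)\ge3\pi/4$. The bundle of a free edge is a single uniform root. In the order of computation, give each other edge, and finally $\ell$, a bundle of $b$ wires. Each of these wires is the output of a fresh relay tree of height $t_0$. Each input of the tree is a fresh arithmetic gate, which reads one independently and uniformly chosen wire from the bundle of each operand. Every gate is a feature.

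Call a bundle *good* if at least a fraction $\pi/2$ of its wires are on. Condition on all earlier choices and statuses. If the operand bundles are good, the new bundle's wires are independently on with probability at least $3\pi/4$. By Hoeffding's inequality, the new bundle fails to be good with probability at most $e^{-b\pi^2/8}$.

There are $2g^2$ computed bundles. For $b=\lceil C\log g\rceil$, all are good with probability at least $1-g^{-3}$, averaged over the choices. Fix choices that attain this bound. Then $\zeta\le g^{-3}$.

*The class.* Let $X_*$ be the output of one more relay tree, of constant height $t_1$. Its inputs are chosen independently and uniformly from the bundle of $\ell$, and we call the chosen wires *ports*. Let $U$ be a fair root, and set $\beta_0=\lambda\pi/16$ and $\beta_1=\lambda/2$. The class has leak at least $1-\lambda/2\ge\delta$.

So far there are $O(g^2\log g)$ features. Choose $g$ as large as possible so that they number at most $n/2$, and pad with dummies. The *head* consists of $U$ and the gates of the last tree. The other features form the *body*.

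Let $\sigma=P_0(X_*\text{ on}\mid W_{\rm body})$. Always $\sigma\le F^{t_1}(1)$. By averaging, we can fix the ports so that $E\sigma\ge(1-g^{-3})F^{t_1}(\pi/2)$. For large $t_1$ and $g$, it follows that $E\sigma\ge\pi/2$ and

$$
\mathrm{Var}\,\sigma\le E\big[F^{t_1}(1)-\sigma\big]\le\gamma .
$$

The bound on $E\sigma$ gives the stated bounds on $\bar\beta$ and $P_0(X_*\text{ on},U=0)$. Bounding KL divergence by $\chi^2$ divergence gives

$$
I(W_{\rm body};Z)\le\frac{\mathrm{Var}\,P_0(Z=0\mid W_{\rm body})}{P_0(Z=0)P_0(Z=1)}
=\frac{(E\beta_U)^2\,\mathrm{Var}\,\sigma}{1-\bar\beta^2}\le\gamma .
$$

*The structure $G_0$.* Give each body feature its true parents and the class. Order the head, and give each head feature the class, the ports, and all earlier head features as parents. The number of parents is bounded, and

$$
H_{P_0}(G_0)\le\log2+m\log4+H(W_{\rm body})+H(X_{\rm head}\mid X_{\rm ports},X_0).
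$$

Given the ports, $X_{\rm head}$ and $W_{\rm head}$ determine each other. If some port is on, conditioning on $(X_{\rm ports},X_0)$ is the same as conditioning on $(W_{\rm ports},\ell,Z)$, and $\ell$ is independent of $(W,Z)$. If all ports are off, each of $X_0$ and $Z$ is independent of $W_{\rm head}$. The last entropy therefore equals

$$
H(W_{\rm head}\mid W_{\rm ports},Z)=H(W_{\rm head}\mid W_{\rm body},Z).
$$

Hence $H_{P_0}(G_0)\le H_\star+I(W_{\rm body};Z)\le H_\star+\gamma$. ∎

Lemmas 6 through 8 give the main theorem.

**Theorem 3.** Fix $k\ge2$, $r\ge5$ and $\delta\in[0,1]$.

1. Suppose that $k(1-\delta)\le1$. For every $\varepsilon>0$ there is a constant $C$ such that, for every $P\in\mathcal N(n,k,r,\delta)$ and $N\ge Cn^3$, ANB-BDeu has excess error at most $\varepsilon$ with probability at least $1-1/N$.
2. Suppose that $k(1-\delta)>1$. There are constants $\varepsilon_0,c,C>0$ and, for all large $n$, a network $P_0\in\mathcal N(n,k,r,\delta)$ with the following property. For every $P\ge(1-n^{-2})P_0$ and
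$$Cn^3\le N\le2^{c\sqrt{n/\log n}},$$
ANB-BDeu has excess error at least $\varepsilon_0$ with probability at least $1-1/N$.

*Proof.* Part 1 follows from Lemma 7 and (5), with the constant $q=r^K$.

For part 2, apply Lemma 6 to the network of Lemma 8. Here $\mu\le2$, $\bar\beta-\beta_0\ge\beta_0$ and $m\zeta\le1/g$. The excess error is therefore at least

$$
\frac{\beta_0\pi}4-100\Big(\gamma+\frac2g+\kappa\Big)^{1/4}-\frac2{n^2}.
$$

The first term does not depend on $\gamma$. Choose $\gamma$ small, which fixes $q$, and then choose $C$ and $n$ large. The bound is then at least $\varepsilon_0=\beta_0\pi/8$. ∎

## 6. Faithfulness and Feature Selection

Sugahara and Ueno (2021) assume faithfulness, that all features lie in the Markov blanket of the class, and that all members of the blanket are adjacent to the class. They also propose discarding a feature when the BDeu Bayes factor for its marginal independence from the class exceeds a threshold. The lower bounds tolerate perturbation, so neither the first two assumptions nor this screening prevents the failure.

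**Corollary 1.** In Theorem 2(1) and Theorem 3(2), $P$ can be a strictly positive, faithful network in the same set $\mathcal N$, with every feature in the Markov blanket of the class.

*Proof.* Make every dummy a child of the class. Give each non-dummy feature its own dummy as a child. In the enlarged structure, mix each table of $P_0$, with weight $n^{-4}$, with a strictly positive table of leak greater than $\delta$.

The leak is concave, so it stays at least $\delta$. Also, $P\ge(1-n^{-4})^{n+1}P_0\ge(1-n^{-2})P_0$. These mixtures fill an open set of parameters. The unfaithful parameters of a discrete BN have Lebesgue measure zero (Meek, 1995), so some mixture is faithful. ∎

**Corollary 2.** In Theorem 2(1), $P\in\mathcal N(n,2,4,0)$ can be chosen so that, for $Cn^9\le N\le2^{c\sqrt n}$, the screening with any threshold of at least $1$ retains every feature with probability at least $1-1/N$.

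*Proof.* Let one dummy $T$ equal $1$ with probability $\rho=n^{-2}$, and make it the parent of all other roots. Given $T=0$, use $P_0$. Given $T=1$, set the free edges to $0$, and set $U$ and the dummies to $1$.

Given $T=1$, each feature has a fixed value $x_i'$ with $P_0(x_i')\le1/2$, and the class is $0$ with probability at least $3/4$. The indicators of $X_i=x_i'$ and $X_0=0$ have nonnegative covariance under $P_0$. Under $P$, their covariance is therefore at least $\rho(1-\rho)/8$. Pinsker's inequality gives $I(X_i;X_0)\ge cn^{-4}$.

Apply Lemma 1 with $P$ itself as the reference distribution. Every log Bayes factor, divided by $N$, is at most $-cn^{-4}+C\sqrt{(n+\log N)/N}$. This is negative in the stated range. ∎

## 7. Conclusions

This study examined what the ANB constraint costs when the structure is learned exactly by marginal likelihood. On networks with $k$ parents and leak $\delta$, the sample complexity is polynomial exactly when $k(1-\delta)\le1$. Without noise, its worst-case growth is exponential in the ancestral treewidth, and the learned classifier can be wrong almost everywhere. Removing the constraint or changing the score to CLL restores a polynomial bound. These are worst-case statements. They are compatible with the asymptotic theorem and the experiments of Sugahara and Ueno (2021).

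The following questions remain open.

1. The hard networks have ancestral treewidth about $\sqrt n$. We do not know whether the failure can last for $2^{\Omega(n)}$ samples with a bounded number of states.
2. The strictly positive examples have some conditional probabilities that tend to zero with $n$. The threshold under a constant lower bound on all entries is not determined here.

## Appendix A

We prove Lemma 1. Put $\eta_0=\sqrt{(n+\log N)/N}$ and $u=C_0(n+\log N)$. There are at most $(n+1)2^n$ families and $(r+1)^{n+1}$ partial configurations. Each event below fails with probability at most $2e^{-u}$. For large $C_0$, all of them hold together with probability at least $1-1/N$. Note that $u/N\le C\eta_0$.

Fix a family. Call a cell *heavy* if $P(j)\ge N^{-2}$, and *light* otherwise. Let $p_j=P(X_i=\cdot\mid j)$ on heavy cells, and let $p_j$ be uniform on light cells.

The nonnegative variables $-\log P(X_i\mid X_S)$ and $-\log p_{X_S}(X_i)$ exceed $s$ with probability at most $re^{-s}$. By Bernstein's inequality, their sample means are within $C\eta_0$ of their expectations. By Hoeffding's inequality, every cell satisfies

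$$
P(j)\le N_j/N+C\eta_0 .\tag{8}
$$

**Proof of (2).** For $0\le t\le N$,

$$
\frac{\Gamma(a+t)}{\Gamma(a)}\ge\frac{\min(a,1)}N\,t!,\qquad
\frac{\Gamma(r_ia+t)}{\Gamma(r_ia)}\le(N+1)^{\lceil N'\rceil}\,t! .
$$

Also, $\prod_xN_{jx}!/N_j!\ge\prod_x(N_{jx}/N_j)^{N_{jx}}$. Hence the marginal likelihood of each cell is at least $(qN)^{-C}$ times its maximum likelihood. The maximum likelihood is at least the likelihood under $P$. Therefore

$$
\mathrm{cost}(i,S)\le H_P(X_i\mid X_S)+C\eta_0+Cq\log(qN)/N .
$$

Write $P$ as a mixture in which $P_0$ has weight $1-\rho$. Conditioning on the mixture component gives $H_P(X_i\mid X_S)\le H_{P_0}(X_i\mid X_S)+C\rho\log(e/\rho)$. This proves (2).

**Proof of (3).** The marginal likelihood is the product of the successive EAP predictions, in any order of the instances. Write it as $M_{\rm heavy}M_{\rm light}$.

*Step 1: heavy cells.* Let $\theta^t$ be the EAP table from the first $t$ instances, and put

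$$
d_t=\sum_{j\text{ heavy}}P(j)\,h^2(\theta^t_j,p_j).
$$

For instance $t+1$, consider the factor $\sqrt{\theta_j^t(x)/p_j(x)}$ if its cell is heavy, and the factor $1$ otherwise. Its conditional mean is $1-d_t/2\le e^{-d_t/2}$.

Let $\Pi$ be the likelihood under $p$ of the instances in heavy cells. Then $\sqrt{M_{\rm heavy}/\Pi}\,\exp(\frac12\sum_{t<N}d_t)$ has expectation at most $1$. This use of Hellinger affinity is familiar from Barron and Cover (1991). Markov's inequality gives

$$
-\log M_{\rm heavy}\ge-\log\Pi+\sum_{t=0}^{N-1}d_t-2u .
$$

The same bound holds with $d_t'$, defined from the last $t$ instances.

Let $\tilde\theta_j(x)=(2a+N_{jx})/(2r_ia+N_j)$. For every $t$, this row is a convex combination of the EAP rows from the first $t$ and the last $N-t$ instances. Hence

$$
\tilde d:=\sum_{j\text{ heavy}}P(j)\,h^2(\tilde\theta_j,p_j)\le d_t+d'_{N-t}.
$$

Averaging the forward and backward bounds yields

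$$
-\log M_{\rm heavy}\ge-\log\Pi+\tfrac12(N-1)\tilde d-2u .\tag{9}
$$

*Step 2: light cells.* The first instance in any cell is predicted with probability $1/r_i$. Given the past, an instance falls in a previously visited light cell with probability at most $1/N$. The number $V$ of such instances therefore satisfies $Ee^V\le e^2$. So $V\le u+2$, except with probability $e^{-u}$. It follows that

$$
-\log M_{\rm light}\ge(N_{\rm light}-u-2)\log r_i,
$$

where $N_{\rm light}$ counts the instances in light cells. Together with (9), this gives

$$
\mathrm{cost}(i,S)\ge E_P[-\log p]+\tfrac12\tilde d-C\eta_0 .\tag{10}
$$

*Step 3: the EAP rows.* The rows $\hat\theta_j$ and $\tilde\theta_j$ agree if $N_j=0$. Otherwise, $\tilde\theta_j$ is a mixture of $\hat\theta_j$ and the uniform row, with weight at most $N'/(qN_j)$ on the latter. By (8),

$$
\sum_jP(j)\,h^2(\hat\theta_j,\tilde\theta_j)\le\frac{2N'}q\sum_{j:N_j\ge1}\frac{P(j)}{N_j}\le C\eta_0 .
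$$

On unvisited light cells, $\hat\theta_j=p_j$. The visited light cells have total probability at most $1/N$. Thus $\sum_jP(j)h^2(\hat\theta_j,p_j)\le2\tilde d+C\eta_0$, and (10) becomes

$$
\mathrm{cost}(i,S)\ge E_P[-\log p]+\tfrac14\sum_jP(j)\,h^2(\hat\theta_j,p_j)-C\eta_0 .\tag{11}
$$

*Step 4: the reference rows.* The two main terms of (11) are expectations of nonnegative functions. We may therefore replace $P$ by $(1-\rho)P_0$ in them.

On an unmasked cell, the cross-entropy from $R_j$ to $p_j$ is at least $H(R_j)+h^2(R_j,p_j)$. On a masked light cell, $p_j=R_j$. There are at most $N^2$ heavy cells, so the masked heavy cells have total $P_0$-probability at most $1/N$. Hence

$$
E_{P_0}[-\log p]\ge E_{P_0}[-\log R]+\sum_jP_0(j)\,h^2(R_j,p_j)-C/N .
$$

Finally,

$$
h^2(R_j,p_j)+\tfrac14h^2(\hat\theta_j,p_j)\ge\tfrac18h^2(\hat\theta_j,R_j).
$$

The two main terms of (3) are bounded by a constant, so the factor $1-\rho$ costs at most $C\rho$. This proves (3). ∎
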